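# A Short Proof of the Limiting Error Guarantee for Relaxed Approximate Linear Programs of Commodity Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadarajah, Margot, and Secomandi (2015) approximate the commodity storage problem by three relaxations of approximate linear programs, each of which keeps only one or two prices of the forward curve. For continuous prices that follow the multimaturity Black model, their main guarantee is that a recursive bound on the value function error vanishes as all price correlations tend to one. For the two-price relaxation, it also vanishes as the correlation matrix tends to a rank-two matrix whose adjacent-maturity correlations differ from ±1. We prove this guarantee in full with one backward induction that covers all three relaxations. The induction shows that the bound is at most a constant, independent of the correlations, times the largest conditional volatility of a discarded price. Both limits follow, with a square-root rate. The proof is self-contained and needs no weak convergence, uniform integrability, or option pricing formula.

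*Keywords:* approximate dynamic programming; error bounds; commodity storage; forward curves

## 1. Introduction

A storage asset lets its owner choose when to buy a commodity and when to sell it. The best choice depends on the whole forward curve, so the associated Markov decision process (MDP) has too many state variables to be solved exactly. Lai et al. (2010) therefore propose an approximate dynamic program (ADP) whose value function depends only on inventory and the spot price. Nadarajah, Margot, and Secomandi (2015; hereafter NMS) recognize this model, which they call SADP, as a relaxation of an approximate linear program (ALP). They derive two further relaxations, ADP1 and ADP2. The latter also keeps the prompt-month futures price.

The main theoretical guarantee of NMS consists of their inequality (48) and Proposition 6.2. The inequality bounds the error of the continuous-price version of each ADP by a recursively defined term. The proposition states that, under the multimaturity Black (1976) model, this term vanishes in two limiting regimes for the correlations.

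The only earlier proof that we know is that of NMS. It expands the recursion into iterated expectations and takes limits term by term. It uses three auxiliary lemmas, on convergence in distribution, uniform integrability, and lognormal moments. ADP1 and SADP receive separate arguments, and the one for SADP also uses the exchange option formula of Margrabe (1978). The details for ADP2 are omitted in both regimes.

We replace these arguments with one inequality that holds at every correlation matrix of the model. We write the forward curve as a function of a vector of independent Gaussian factors. Each ADP alters this vector only in directions to which prices are insensitive. Hence a simple pointwise estimate passes from one stage to the preceding one. The only limit left to take is that of a conditional variance.

Several ingredients are known. The Lipschitz continuity of the storage value function is due to Secomandi et al. (2015, Proposition 5), and NMS use a version of it for SADP. Hinderer (2005) studies this property for general MDPs. Propagating one-stage errors through a Bellman recursion is classical (see, e.g., Whitt 1978, Subramanian et al. 2022), as is the view of Gaussian conditioning as orthogonal projection. Our derivation of inequality (48) is that of NMS in different notation. We reprove both this inequality and the Lipschitz property, each in a few lines. Our contribution is the induction in Lemma A.2, which replaces the limit analysis.

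We recall the models in §2, state and discuss the results in §3, and conclude in §4. All proofs are in Appendix A.

## 2. Background Material

We describe the MDP in §2.1 and the three ADPs in §2.2. Both subsections follow NMS, with notation that treats the ADPs together.

### 2.1. Commodity Storage MDP

Stages $i=0,\dots,N-1$ occur at times $0=T_0<\dots<T_{N-1}$. Inventory lies in a finite set $\mathcal X\subset[0,\bar x]$. At inventory $x$, the owner selects an action $a$ from a nonempty set $\mathcal A(x)$ and moves to $x-a\in\mathcal X$. At spot price $s$, the reward $r(a,s)$ is $(\alpha^Is+c^I)a$ if $a<0$ and $(\alpha^Ws-c^W)a$ if $a\ge0$, where $0<\alpha^W\le1\le\alpha^I$. Thus, with $C:=\alpha^I\bar x$,

$$|r(a,s)-r(a,s')|\le C|s-s'|. \tag{1}$$

The discount factor is $\delta\in(0,1]$.

Futures prices follow the multimaturity Black model

$$\frac{dF(t,T_j)}{F(t,T_j)}=\sigma_j\,dZ_j(t),\qquad dZ_j(t)\,dZ_k(t)=\rho_{jk}\,dt. \tag{2}$$

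Here $\sigma_j>0$, and $\rho$ is a possibly singular correlation matrix with off-diagonal entries in $(-1,1)$. The stage $i$ forward curve is $F_i=(F_{i,j})_{j\ge i}$, where $F_{i,j}:=F(T_i,T_j)$. The positive initial curve $F_0$ is fixed throughout.

The returns $M_{i,j}:=F_{i+1,j}/F_{i,j}$, $j>i$, have mean one and are independent of $F_i$. For a generic positive stage $i$ curve $G=(G_j)_{j\ge i}$, let $GM_i$ be the stage $i+1$ curve $(G_jM_{i,j})_{j>i}$. The Bellman operator is

$$(B_ig)(x,G):=\max_{a\in\mathcal A(x)}\big\{r(a,G_i)+\delta\,\mathbb E\,g(x-a,GM_i)\big\}.$$

The exact value functions are $V_N:=0$ and $V_i:=B_iV_{i+1}$.

### 2.2. Constraint-Based ALP Relaxations

Set $d=1$ for SADP and ADP1, and $d=2$ for ADP2. We call the first $d$ prices of a curve *retained*. Each ADP replaces a stage $i$ curve $G$ by a *completion* $\hat G$, based on the conditional law of $F_i$ given that its retained prices equal those of $G$:

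- For SADP, $\hat G$ is a draw from this law, independent of $M_i$.
- For ADP1 and ADP2, $\hat G$ is the mean of this law.

As usual, the conditional law is the one given by Gaussian regression of log prices. At stage zero the only curve is $F_0$, which is its own completion. If $i\ge N-d$, every price is retained and $\hat G=G$.

The ADP value functions are $\phi_N:=0$ and

$$\phi_i(x,G):=\mathbb E\,(B_i\phi_{i+1})(x,\hat G). \tag{3}$$

They depend on $G$ only through its retained prices, so $B_i\phi_{i+1}$ reads only the first $d+1$ prices of $\hat G$. Hence (3) is the continuous-price version of NMS's recursions (43), (44), and (45)–(47), which is the version analyzed in their §6.

## 3. Error Bound Analysis

Fix one of the three ADPs. NMS obtain an *ideal* approximation by substituting $V_{i+1}$ for $\phi_{i+1}$ in (3), which gives $\mathbb E\,V_i(x,\hat G)$. Their bounding functions are $\gamma_i:=0$ for $i\ge N-d$ and, for $i<N-d$,

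$$\gamma_i(x,G):=\big|V_i(x,G)-\mathbb E\,V_i(x,\hat G)\big|+\delta\,\mathbb E\Big[\max_{y\in\mathcal X}\mathbb E_M\,\gamma_{i+1}(y,\hat GM_i)\Big], \tag{4}$$

where $\mathbb E_M$ integrates over $M_i$ only. They measure a stage $i$ function $g$ by

$$\|g\|_{\mathbb E,\infty}:=\max_{x\in\mathcal X}\mathbb E\,|g(x,F_i)|.$$

Let $Y\sim\mathcal N(0,\rho)$. We define the *residual volatility*

$$\varepsilon_d(\rho):=\max_{i\ge0,\ i+d\le j<N}\ \sigma_j\sqrt{\operatorname{Var}(Y_j\mid Y_i,\dots,Y_{i+d-1})},$$

with an empty maximum equal to zero. It is the largest volatility that a discarded price has left once the retained prices are known.

**Proposition 3.1.** *Under price model (2), there is a finite constant $K$, depending only on $C$, $F_0$, $N$, the dates, and the volatilities, such that for each of SADP, ADP1, and ADP2, every stage $i$, and every $\rho$,*

$$\|V_i-\phi_i\|_{\mathbb E,\infty}\ \le\ \|\gamma_i\|_{\mathbb E,\infty}\ \le\ K\,\varepsilon_d(\rho). \tag{5}$$

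The first inequality is (48) of NMS. The second reduces their Proposition 6.2 to a statement about conditional variances. We restate that proposition next and add a rate. Let $\mathbf 1$ denote the matrix of ones.

**Proposition 3.2.** *Under price model (2), the following hold at every stage $i$.*

(i) *For each of SADP, ADP1, and ADP2, $\|\gamma_i\|_{\mathbb E,\infty}\to0$ as $\rho\to\mathbf 1$.*

(ii) *Let $\bar\rho$ be a rank-two correlation matrix with $|\bar\rho_{k,k+1}|<1$ for all $k$. For ADP2, $\|\gamma_i\|_{\mathbb E,\infty}\to0$ as $\rho\to\bar\rho$.*

*In both cases $\|\gamma_i\|_{\mathbb E,\infty}=O(\sqrt\eta)$, where $\eta$ is the largest entrywise distance between $\rho$ and its limit.*

The case of ADP2 in part (i) shows the benefit of avoiding term-by-term limits. The argument of NMS for ADP1 uses the fact that the completion is continuous in $\rho$ up to $\rho=\mathbf 1$. ADP2 lacks this property. For example, let the correlations of $Y_i,Y_{i+1},Y_{i+2}$ be the inner products of planar unit vectors at angles $0,\theta^2,\theta$. As $\theta\downarrow0$ they all tend to one. Yet the coefficient of $Y_{i+1}$ in the regression of $Y_{i+2}$ on $(Y_i,Y_{i+1})$ is $\sin\theta/\sin(\theta^2)$, which diverges. Our estimates involve no regression coefficients. They use the corresponding orthogonal projection, whose norm is at most one for every $\rho$.

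## 4. Conclusions

Under the multimaturity Black model, the NMS error bound for each of the three ADPs is at most a constant times the residual volatility. This fact follows from one backward induction and yields both limiting regimes. Our constant grows quickly with the horizon, so it gives a rate but is not meant as a numerical certificate. Like the result of NMS, ours concerns value functions with continuous prices. It does not address lattice discretization or the performance of greedy policies.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute coordinates. We use the elementary inequality $|\max p-\max q|\le\max|p-q|$ for functions on a finite set. All expectations below are finite. Indeed, for fixed $\rho$, completions and transitions are affine in log prices with Gaussian noise, so $V_i$, $\phi_i$, and $\gamma_i$ grow at most exponentially in log prices.

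**Lemma A.1.** *For every inventory $x$ and all stage $i$ curves $G$ and $H$,*

$$|V_i(x,G)-V_i(x,H)|\le C\|G-H\|_1. \tag{A1}$$

*If $G$ and $H$ have the same retained prices, then also*

$$\gamma_i(x,G)\le\gamma_i(x,H)+C\|G-H\|_1. \tag{A2}$$

*Proof.* Inequality (A1) is trivial at stage $N$. If it holds at stage $i+1$, then (1) and $\mathbb E\,M_{i,j}=1$ give

$$|V_i(x,G)-V_i(x,H)|\le C|G_i-H_i|+\delta C\sum_{j>i}|G_j-H_j|\,\mathbb E\,M_{i,j}\le C\|G-H\|_1.$$

The discarded prices of $G$ enter (4) only through $V_i(x,G)$, so (A1) implies (A2). □

We now introduce the factors. Choose $v_0,\dots,v_{N-1}\in\mathbb R^N$ with $\langle v_j,v_k\rangle=\sigma_j\sigma_k\rho_{jk}$. We may take $\sigma_jZ_j=\langle v_j,W\rangle$, where $W$ is a standard Brownian motion in $\mathbb R^N$. For $w\in\mathbb R^N$, let $f_i(w)$ be the stage $i$ curve with prices

$$f_{i,j}(w):=F_{0,j}\exp\big(\langle v_j,w\rangle-\sigma_j^2T_i/2\big),\qquad j\ge i.$$

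With $\Delta_i:=W(T_{i+1})-W(T_i)$, model (2) gives

$$F_i=f_i(W(T_i)),\qquad f_i(w)M_i=f_{i+1}(w+\Delta_i). \tag{A3}$$

Put $\varepsilon:=\varepsilon_d(\rho)$, $\sigma:=\max_j\sigma_j$, and $\kappa:=\sigma+1$.

**Lemma A.2.** *There are finite constants $K_i$, independent of $\rho$, such that*

$$\gamma_i(x,f_i(w))\le\varepsilon K_i\,e^{\kappa|w|}$$

*for every stage $i$, inventory $x$, and $w\in\mathbb R^N$ (with $w=0$ if $i=0$).*

*Proof.* Take $K_i=0$ for $i\ge N-d$. Let $i<N-d$, assume the claim at stage $i+1$, and set $G:=f_i(w)$.

*Step 1: The completion.* Let $P$ be the orthogonal projection onto the span of $v_i,\dots,v_{i+d-1}$, and let $Q:=I-P$. Observing the retained prices of $F_i$ is equivalent to observing $PW(T_i)$, which is independent of $QW(T_i)$. The conditional law that defines $\hat G$ is therefore the law of $f_i(Pw+Q\xi)$, where $\xi\sim\mathcal N(0,T_iI)$ is independent of $W$. Its $j$th coordinate has mean

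$$f_{i,j}(Pw)\,e^{T_i|Qv_j|^2/2}=f_{i,j}\big(Pw+T_iQv_j/2\big).$$

Hence, for all three ADPs,

$$\hat G_j=f_{i,j}(w_j),\qquad w_j:=\begin{cases}Pw+Q\xi&\text{for SADP},\\ Pw+T_iQv_j/2&\text{for ADP1 and ADP2}.\end{cases}$$

Define $H:=f_i(w_{i+d})$. Then $H_{i+d}=\hat G_{i+d}$. For $i\le j<i+d$ we have $Qv_j=0$, so $H_j=G_j=\hat G_j$. It follows that $HM_i$ and $\hat GM_i$ have the same retained prices at stage $i+1$.

*Step 2: The three curves are close.* Let $R:=|\xi|$ for SADP and $R:=T_i\sigma/2$ otherwise. The points $w,w_i,\dots,w_{N-1}$ all have projection $Pw$ and norm at most $b:=|w|+R$. Moreover, for $j\ge i$,

$$|Qv_j|^2=\sigma_j^2\operatorname{Var}(Y_j\mid Y_i,\dots,Y_{i+d-1})\le\varepsilon^2.$$

Any two of these points, $z$ and $z'$, satisfy $z-z'=Q(z-z')$. The mean value theorem and $2b\le e^b$ thus give

$$|f_{i,j}(z)-f_{i,j}(z')|\le F_{0,j}\,e^{\sigma b}\,|\langle Qv_j,z-z'\rangle|\le 2b\,\varepsilon F_{0,j}\,e^{\sigma b}\le\varepsilon F_{0,j}\,e^{\kappa b}.$$

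Applying this to the pairs $(w,w_j)$ and $(w_j,w_{i+d})$ and summing over $j$, we obtain

$$\max\big\{\|G-\hat G\|_1,\ \|\hat G-H\|_1\big\}\le\varepsilon\|F_0\|_1\,e^{\kappa b}. \tag{A4}$$

*Step 3: The recursion.* By (A1) and (A4), the first term of (4) is at most $\varepsilon C\|F_0\|_1\,\mathbb E\,e^{\kappa b}$. For the second term, every $y\in\mathcal X$ satisfies

$$\begin{aligned}\mathbb E_M\,\gamma_{i+1}(y,\hat GM_i)&\le C\|\hat G-H\|_1+\mathbb E_M\,\gamma_{i+1}(y,HM_i)\\&=C\|\hat G-H\|_1+\mathbb E_M\,\gamma_{i+1}\big(y,f_{i+1}(w_{i+d}+\Delta_i)\big)\\&\le\varepsilon\,e^{\kappa b}\big(C\|F_0\|_1+K_{i+1}\,\mathbb E\,e^{\kappa|\Delta_i|}\big).\end{aligned}$$

The first line uses (A2), which applies by Step 1, and $\mathbb E\,M_{i,j}=1$. The second is (A3). The third uses (A4), the induction hypothesis, and $|w_{i+d}|\le b$. We substitute both bounds into (4). Because $\delta\le1$ and $b=|w|+R$, the claim holds with

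$$K_i:=\mathbb E\big[e^{\kappa R}\big]\Big(2C\|F_0\|_1+K_{i+1}\,\mathbb E\big[e^{\kappa|\Delta_i|}\big]\Big).$$

This constant is finite, and the laws of $R$ and $\Delta_i$ do not depend on $\rho$. □

**Proof of Proposition 3.1.** We first show that $|V_i-\phi_i|\le\gamma_i$ pointwise. For $i\ge N-d$ we have $\hat G=G$, and hence $\phi_i=V_i$. If $i<N-d$ and the inequality holds at stage $i+1$, then

$$\begin{aligned}\big|\mathbb E\,V_i(x,\hat G)-\phi_i(x,G)\big|&\le\mathbb E\,\big|(B_iV_{i+1}-B_i\phi_{i+1})(x,\hat G)\big|\\&\le\delta\,\mathbb E\Big[\max_y\mathbb E_M\,\gamma_{i+1}(y,\hat GM_i)\Big].\end{aligned}$$

The triangle inequality and (4) give the claim at stage $i$. This proves the first inequality in (5).

Next, (A3) and Lemma A.2 yield

$$\|\gamma_i\|_{\mathbb E,\infty}\le\varepsilon\,K_i\,\mathbb E\,e^{\kappa|W(T_i)|}.$$

Let $K$ be the largest of the factors multiplying $\varepsilon$, over all stages and the three ADPs. □

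**Proof of Proposition 3.2.** By (5), it suffices to show that $\varepsilon_d(\rho)^2=O(\eta)$.

(i) For $d\in\{1,2\}$ and $j\ge k+d$,

$$\operatorname{Var}(Y_j\mid Y_k,\dots,Y_{k+d-1})\le\operatorname{Var}(Y_j\mid Y_k)=1-\rho_{kj}^2\le2\eta.$$

(ii) For $j\ge k+2$, let $D(\rho)$ be the principal minor of $\rho$ with indices $k,k+1,j$. The Schur complement formula gives

$$\operatorname{Var}(Y_j\mid Y_k,Y_{k+1})=\frac{D(\rho)}{1-\rho_{k,k+1}^2}.$$

The polynomial $D$ vanishes at the rank-two matrix $\bar\rho$, so the numerator is $O(\eta)$. The denominator tends to $1-\bar\rho_{k,k+1}^2>0$. □
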